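# Binary Independent Component Analysis: Recovering Non-Gaussianity from Drifting Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In the binary ICA model of Hyttinen, Barin-Pacela and Hyvärinen, Gaussian sources are mixed linearly and observed through a probit link. Changes in the source means are provably useless there, and non-Gaussianity is set aside because binarization appears to erase it. We ask whether the two are useful together, and show that they are. Suppose the sources have arbitrary non-Gaussian distributions whose locations drift between segments by unknown and arbitrarily small amounts. We determine all the indeterminacies of this model. With three or more variables, almost every square mixing matrix is identifiable, together with the source distributions. Acyclic causal graphs are identifiable even for two binary variables. The main step is a rigidity theorem for noisy post-nonlinear mixtures that needs no densities, moments or genericity. We also treat changing variances, bound the number of segments needed for parametric sources, and give a consistent estimator.

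## 1 INTRODUCTION

Linear independent component analysis (ICA) can be based on the non-Gaussianity of the sources or on their non-stationarity. For binary data the first principle seems unavailable, since the distribution of a binary variable is a single number. This also matters for causal discovery, where non-Gaussianity is what distinguishes cause from effect in linear models [Shimizu et al., 2006].

Hyttinen et al. [2022] accordingly took Gaussian sources whose means and variances change between segments. They proved that with as many sources as observed variables, the means say nothing about the mixing matrix (their Theorem 3). They also proved that the causal direction between two variables cannot be recovered (their Theorem 1). For larger models they gave empirical evidence of identifiability through the variances.

We ask whether binarization still destroys non-Gaussianity once the means are allowed to move. Neither ingredient suffices alone. Moreover, the means are unknown, so each new segment brings as many new parameters as there are variables.

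We show that non-Gaussianity survives. Drifting means reveal the copula of the noisy linear mixture, and nothing more. This appears to leave an unknown monotone distortion in every coordinate. Our main theorem shows that the Gaussian noise implicit in the probit link, together with the independence of the sources, forces these distortions to be affine. Binary ICA then reduces to ordinary noisy ICA.

## 2 A MODEL WITH DRIFTING MEANS

### 2.1 The approach of drifting means

Shifting a latent variable is the same as moving the threshold at which it is binarized. Known shifts would trace out the latent distribution function, as special regressors do in binary choice models [Lewbel, 2000]. Here the shifts are unknown, and the marginal probabilities of each segment are used up in fitting them. What remains is the way in which the joint probabilities vary with the marginal ones.

### 2.2 Formal model definition

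We take $n\ge2$ observed variables and $n$ sources, the setting of both negative results above. Let $s\in\mathbb R^n$ have independent non-constant components with arbitrary distributions, and let $A$ be invertible. In segment $u$,
$$
z^u=\mu^u+s,\qquad y^u=Az^u,\qquad P(x_i^u=1\mid y^u)=\Phi(y_i^u),
$$
and the $x_i^u$ are conditionally independent given $y^u$. Here $\Phi$ is the standard Gaussian cumulative distribution function (CDF), and $\varphi$ will denote its density. The coefficient $\sqrt{\pi/8}$ of Hyttinen et al. is absorbed into $A$. We call $\mu^u$ the means, although $s$ need not have moments.

A model $\mathcal M$ consists of $A$, the law of $s$, and $\{\mu^u\}_u$, all unknown. One can always reorder the sources, rescale them by nonzero constants, and move a constant between $s$ and the means. We call these operations *relabelings*.

The means are *rich* if the closure of $\{\mu^u\}_u$ has positive Lebesgue measure. This holds almost surely for an infinite i.i.d. sequence drawn from any density, however concentrated. Section 5.1 treats finitely many segments.

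## 3 THE LIKELIHOOD

As in Hyttinen et al., we represent the link by noise $\epsilon\sim\mathcal N(0,I)$ independent of $s$. Put
$$
q=\epsilon-As,\qquad m^u=A\mu^u,
$$
so that $x_i^u=1$ exactly when $q_i<m_i^u$. The law of $q$ is the same in all segments. Its CDF $F$ is real analytic, and its marginal CDFs $F_i$ have positive derivatives. Hence its copula
$$
C(p)=F\big(F_1^{-1}(p_1),\dots,F_n^{-1}(p_n)\big)
$$
is real analytic on $(0,1)^n$.

Let $p_i^u=P(x_i^u=1)=F_i(m_i^u)$. The map $\mu^u\mapsto p^u$ is a diffeomorphism from $\mathbb R^n$ onto $(0,1)^n$. The point $p^u$ cuts the unit cube into $2^n$ boxes, and the likelihood of an assignment is the mass that $C$ gives to its box. In particular,
$$
P(x^u=\mathbf 1)=C(p^u). \tag{1}
$$

**Lemma 1.** *If two models have the same copula, the means of one can be chosen to reproduce the binary distributions of the other. Conversely, if two models imply the same binary distributions and one has rich means, their copulas are equal.*

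*Proof.* For the first claim, match the vectors $p^u$. For the second, Equation 1 and continuity show that the two analytic copulas agree on a set of positive measure. ∎

A Gaussian copula is determined by its correlation matrix, which is why the means add nothing for Gaussian sources. For other sources we must find out what the copula determines.

## 4 ON IDENTIFIABILITY

### 4.1 The Marginal Identifiability

A copula ordinarily says nothing about marginal distributions. Our main theorem, proven in Appendix A, shows that here it determines them up to location and scale. The competing model need not be an ICA model.

**Theorem 1.** *Let $q=\epsilon-As$ be as above. Let $\hat q=\hat\epsilon+\hat v$, where $\hat v$ is any random vector independent of $\hat\epsilon\sim\mathcal N(0,I)$. Suppose $q$ and $\hat q$ have the same copula. If $q_i$ is not independent of the other coordinates of $q$, then $\hat F_i^{-1}\circ F_i$ is affine.*

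The dependence condition is necessary, because the marginal of an independent coordinate can be changed freely.

The theorem also applies to continuous data $f_i((As)_i+\epsilon_i)$ with unknown strictly increasing $f_i$. It identifies each dependent coordinate's distortion up to an affine change of its argument. Unknown positive noise variances are covered by rescaling the rows of $A$.

### 4.2 The Row Scale Indeterminacy

Call variable $i$ *isolated* if no column of $A$ is nonzero both in row $i$ and in another row. Such a variable takes no part in the mixing. Write $\chi_j$ for the characteristic function of $s_j$. The following complete description of the indistinguishable models is proven in Appendix B.

**Theorem 2.** *Let $\mathcal M$ have non-Gaussian sources, rich means and no isolated variable. A model $\hat{\mathcal M}$ implies the same binary distributions if and only if, after a relabeling,*
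$$
\hat A=QA,\qquad \hat\mu^u=\mu^u,\qquad \hat\chi_j(\tau)=\chi_j(\tau)e^{-\Delta_{jj}\tau^2/2},
$$
*for a positive diagonal matrix $Q$ and a real diagonal matrix $\Delta$ satisfying*
$$
A\Delta A^\top=I-Q^{-2}. \tag{2}
$$

Thus the only freedom is to exchange Gaussian noise between the sources and the link. Usually even this is impossible. Let $K(A)$ be the matrix with entries $A_{ij}A_{kj}$, whose rows are indexed by the pairs $i<k$ and whose columns are indexed by $j$.

**Corollary 1.** *If the sources are non-Gaussian, the means are rich and $K(A)$ has rank $n$, then $A$, the source distributions and the means are identifiable up to relabeling. For $n\ge3$, the rank condition holds for almost every $A$.*

### 4.3 The Causal Identifiability

Consider a structural equation model $y^u=By^u+z^u$ with an acyclic graph, so that $A=(I-B)^{-1}$. Row scaling preserves the zeros of $A$, which gives the next result (Appendix B).

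**Corollary 2.** *Suppose two acyclic models with non-Gaussian sources imply the same binary distributions, and one has rich means. Then $\hat B=QBQ^{-1}$ for a positive diagonal $Q$. In particular, they have the same directed graph and the same edge signs.*

This holds for every $n\ge2$ and needs no faithfulness assumption.

### 4.4 Changing Variances

Hyttinen et al. let the variances change as well. Replacing their Gaussian sources by sources of unknown shape gives
$$
z^u=\mu^u+\operatorname{diag}(\sigma^u)\,s,\qquad \sigma^u\in(0,\infty)^n. \tag{3}
$$
Each segment now has its own copula. With enough variables, the problem still reduces to Theorem 1 (Appendix C).

**Theorem 3.** *In the model of Equation 3, assume that:*

1. *the sources are non-Gaussian and $E e^{\delta\|s\|^2}<\infty$ for some $\delta>0$;*
2. *$K(A')$ has rank $n$ for each matrix $A'$ obtained by deleting one row of $A$;*
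3. *the closure of $\{(\mu^u,\sigma^u)\}_u$ has nonempty interior.*

*Suppose another such model, with integrable sources and bounded $\{\hat\sigma^u\}_u$ but not necessarily satisfying 1–3, implies the same binary distributions. Then it has the same mixing matrix and source distributions, up to the order, scale and location of the sources. For $n\ge5$, condition 2 holds for almost every $A$.*

## 5 METHODS FOR ESTIMATION

Write $\theta$ for the pair consisting of $A$ and the law of $s$ in the model of Section 2.2, and $C_\theta$ for its copula. Both results of this section are proven in Appendix D.

### 5.1 The Number of Segments

Finitely many probabilities cannot in general determine an arbitrary source distribution. They do suffice for parametric sources.

**Theorem 4.** *Let $\theta$ range over a family parametrized by an open subset of $\mathbb R^d$, with $C_\theta(p)$ jointly real analytic. Fix a true value $\theta_0$. For almost every $(\mu^1,\dots,\mu^{d+1})$, each $\theta$ that reproduces these $d+1$ binary distributions, with any means, has $C_\theta=C_{\theta_0}$.*

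Richness enters Theorem 2 and its corollaries only through Lemma 1. Within such a family they therefore hold with $d+1$ generic segments. For example, if each source is a mixture of $r$ Gaussians, one may take $d=n^2+n(3r-1)$.

### 5.2 Copula Matching

Suppose each of $n_u$ segments contains $N$ independent observations. Let $\bar p^u$ be the marginal frequencies in segment $u$, and $\bar r^u$ the frequency of the vector $\mathbf 1$. Equation 1 suggests minimizing
$$
\ell(\theta)=\frac1{n_u}\sum_u\big|\bar r^u-C_\theta(\bar p^u)\big|,
$$
which has no segment-specific parameters.

**Theorem 5.** *Let the means be i.i.d. with a density. Minimize $\ell$ over a set of models that contains $\theta_0$ and is compact, using weak convergence for the source laws. If $n_u\to\infty$ and $N\to\infty$ at any relative rate, the distance from the minimizer to $\{\theta:C_\theta=C_{\theta_0}\}$ tends to zero in probability.*

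Under the conditions of Corollary 1, this estimates the mixing matrix and the source distributions consistently, up to relabeling.

## 6 EXAMPLES

The following examples show what happens when an ingredient is removed.

**No drift.** Let $n=2$, fix continuous source laws, and let $A$ have rows $(\lambda,0)$ and $(b\lambda,1)$. For $b=\pm1$, the copula tends to the upper or lower Fréchet bound as $\lambda\to\infty$. By continuity in $b$, these models fit every $2\times2$ table with positive cells. So do the models with the opposite causal direction.

**Gaussian sources.** If $s\sim\mathcal N(0,I)$, the copula depends only on $AA^\top$. By Lemma 1, no drift resolves the rotation.

**No noise in the link.** Let $E_1,E_2$ be independent standard exponential variables, and put
$$
v_1=\log(E_1+E_2),\quad v_2=v_1+\log\frac{E_1}{E_1+E_2};\qquad \hat v_2=E_1,\quad \hat v_1=\hat v_2+E_2 .
$$
Both systems are linear with independent non-Gaussian disturbances, and their causal directions are opposite. Since $\hat v_i=e^{v_i}$, they have the same copula. Corollary 2 therefore fails for a hard threshold: the noise in the link helps identification. The example is of the kind found by Zhang and Hyvärinen [2009].

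**Dependent sources.** Let $V=v+\sqrt2\,\epsilon$, with an arbitrary law for the scalar $v$. Two independent copies of $V$ can be written as $\epsilon+(v+\epsilon')$ and $\epsilon+(v'-\epsilon')$, with independent standard Gaussian $\epsilon,\epsilon'$. Their maximum and minimum are thus each of the form $\epsilon$ plus an independent variable. Take two independent such pairs, and let a fair coin decide whether $q$ consists of both maxima or both minima. Each $q_i$ has the law of $V$, while the copula is always $p_1p_2(1+(1-p_1)(1-p_2))$. Gaussian noise alone therefore does not give Theorem 1.

**Two variables.** Let $A$ have rows $(1,1)$ and $(1,-2)$. For $0<\delta<1/6$, Equation 2 holds with $\Delta=\operatorname{diag}(2\delta,\delta)$ and $Q^{-2}=\operatorname{diag}(1-3\delta,1-6\delta)$. So the row scale indeterminacy does occur, for any source laws.

## 7 RELATED WORK

The observation model and the vector $q$ come from Hyttinen et al. [2022]. Their theorems concern Gaussian sources and are consistent with ours. Nguyen and Zheng [2011] prove identifiability for the different model of Boolean OR mixtures. Cui and Xu [2026] study stationary binary data with an unrestricted latent distribution. They show that exact identifiability fails, and that under conditions on the link and tails the loadings are determined up to rotation as the number of observed variables grows. Our results are exact at a fixed number of variables, and use drift instead.

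Post-nonlinear ICA was introduced by Taleb and Jutten [1999]. Achard and Jutten [2005] stated an identifiability theorem for the noise-free model under regularity conditions. Zhang and Hyvärinen [2009] gave counterexamples to it, and classified the exceptions in a smooth bivariate causal model. Lyu and Fu [2022] remove the distortions using a nontrivial null space of the mixing system. Feldman and Gu [2026] identify a structured model with binary latent layers from its copula. We know of no earlier result for square mixtures of arbitrary sources with noise inside the distortions. The usual argument factorizes the density of the unmixed signals, which is no longer possible once noise is added.

Several tools are borrowed. The step from Theorem 1 to Theorem 2 is classical noisy ICA [Kagan et al., 1973; Forré, 2026], and the last step of Corollary 2 is from Shimizu et al. [2006]. Lemma 3 is a version of the known construction of common right factors of entire functions [Eremenko and Rubel, 1996]. The dimension count in Theorem 4 follows the idea of Sontag [2002].

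## 8 CONCLUSION

Unknown drift in the source means makes non-Gaussianity visible in binary data. It identifies the mixing matrix and the source distributions up to an explicit indeterminacy, which is generically absent from three variables on, and it identifies acyclic causal graphs. The proofs use analytic continuation and give no convergence rates, and we have run no experiments. The sample size needed under small drift remains open, as does the case of the logistic link.

## References

S. Achard and C. Jutten. Identifiability of post-nonlinear mixtures. *IEEE Signal Processing Letters*, 12, 2005.

C. Cui and G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052, 2026.

A. Eremenko and L. A. Rubel. The arithmetic of entire functions under composition. *Advances in Mathematics*, 124, 1996.

J. Feldman and Y. Gu. Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523, 2026.

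P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

A. Hyttinen, V. Barin-Pacela, and A. Hyvärinen. Binary independent component analysis: a non-stationarity-based approach. *UAI*, 2022.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics*, 97, 2000.

Q. Lyu and X. Fu. Provable subspace identification under post-nonlinear mixtures. *NeurIPS*, 2022.

J. Milnor. *Dynamics in One Complex Variable*, 3rd edition. Princeton University Press, 2006.

H. Nguyen and R. Zheng. Binary independent component analysis with OR mixtures. *IEEE Transactions on Signal Processing*, 59, 2011.

G. Pólya. On an integral function of an integral function. *Journal of the London Mathematical Society*, 1, 1926.

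S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

A. Taleb and C. Jutten. Source separation in post-nonlinear mixtures. *IEEE Transactions on Signal Processing*, 47, 1999.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

## A Proof of the Marginal Identifiability (Theorem 1)

Call $G(t)=E\,\Phi(t-v)$, for a real random variable $v$, a *smoothed CDF*. Call a family of smoothed CDFs *separating* if the identity is the only holomorphic map $h$, defined on any disc in $\mathbb C$, with $G\circ h=G$ for every member $G$.

We first study families that are not separating. We then show that the conditional CDFs of $q_i$ are separating. Finally, this lets us extend $F_i^{-1}\circ\hat F_i$ to an entire function, whose growth forces it to be affine.

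### A.1 Smoothed CDFs

A smoothed CDF is entire. On the real line $G'>0$, and $G(x)\ge ce^{-x^2}$ for $x\le0$ and some $c>0$. Since $|\varphi(x+i\eta)|=\varphi(x)e^{\eta^2/2}$,
$$
|G(x+i\eta)-G(x)|\le|\eta|e^{\eta^2/2}G'(x),\qquad |G(x+i\eta)|\le2e^{\eta^2}. \tag{4}
$$
So $G$ has order at most 2. It tends to 0 as $x\to-\infty$ and to 1 as $x\to+\infty$, uniformly in each horizontal strip.

**Lemma 2.** *Let $G$ be a smoothed CDF.*

*(a) $G$ is unbounded on every vertical line.*

*(b) If $G(\lambda t+c)\equiv G(t)$ with $\lambda\in\mathbb R$ and $c\in\mathbb C$, then $\lambda=1$ and $c=0$.*

*(c) If $G=H\circ\psi$ with $H,\psi$ entire and $\psi$ real on $\mathbb R$, then $\psi$ is affine or bounded on $\mathbb R$.*

*Proof.* (a) After a real translation, suppose $|G|\le M$ on the imaginary axis, with $M\ge2$. For $\delta>0$, Equation 4 bounds $|G(t)e^{i\delta t^2}|$ by 2 on the sector $0\le\eta\le2\delta x$. The rest of the first quadrant has opening less than $\pi/2$, so the Phragmén–Lindelöf principle gives the bound $M$ there. Letting $\delta\to0$ bounds $G$ on the quadrant. The other quadrants are treated in the same way, contradicting Liouville's theorem.

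(b) The limits at $\pm\infty$ give $\lambda>0$. If $\lambda\ne1$, iterating the affine map or its inverse towards the fixed point makes $G$ constant. A nonzero real period contradicts $G'>0$. A non-real period makes $G$ bounded, by Equation 4.

(c) The derivative $\psi'$ has no real zero, and $H$ is bounded on $\psi(\mathbb R)$. If $\psi$ is a non-affine polynomial, its degree is odd and at least 3. Then $H$ has order at most $2/3$ and is bounded on $\mathbb R$, so it is constant by Phragmén–Lindelöf. This is impossible.

If $\psi$ is transcendental, we use the theorem of Pólya [1926]: when a composition of entire functions has finite order and the inner one is transcendental, the outer one has order zero. A non-constant entire function of order zero is unbounded on every ray, again by Phragmén–Lindelöf. Hence the interval $\psi(\mathbb R)$ is bounded. ∎

### A.2 Common factors

Let $X$ be one copy of $\mathbb C$ or two disjoint copies. Let $\mathcal G$ be a nonempty family of holomorphic functions on $X$, none constant on a copy. Write $t\sim t'$ if there are non-constant holomorphic germs $\alpha,\alpha'$ at 0, with $\alpha(0)=t$ and $\alpha'(0)=t'$, such that $G\circ\alpha=G\circ\alpha'$ for all $G\in\mathcal G$.

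**Lemma 3.** *The quotient $S=X/{\sim}$ is a possibly disconnected Riemann surface, and $\pi:X\to S$ is holomorphic. Holomorphic maps that are constant on classes descend to holomorphic maps on $S$. If $S$ is connected, it is isomorphic to $\mathbb C$ or $\mathbb C\setminus\{0\}$.*

*Proof.* Any two non-constant germs through the same point agree after composition with suitable non-constant germs fixing 0. Hence $\sim$ is transitive.

By Puiseux parametrization, the graph of $\sim$ consists of the non-isolated points of the analytic set $\{(t,t'):G(t)=G(t')\text{ for all }G\}$. It is therefore closed. The map $\pi$ is open because non-constant germs are open. Thus $S$ is Hausdorff.

Fix $G_0\in\mathcal G$. Around $t$, choose a coordinate disc on which $G_0=G_0(t)+\zeta^k$. Let $d$ be the order of the group of $k$th roots of unity $\omega$ for which $\zeta\mapsto\omega\zeta$ preserves every $G$. Two germs into the disc that satisfy $G_0\circ\alpha=G_0\circ\alpha'$ differ by a $k$th root of unity. By the identity theorem, two points of the disc are therefore equivalent exactly when they have the same $\zeta^d$.

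We use $\zeta^d$ as a chart. Away from the centres, $G_0$ is a local coordinate in every chart. The transition maps are thus holomorphic there, and by continuity everywhere. A holomorphic map constant on classes is locally a holomorphic function of $\zeta^d$.

A connected $S$ carries a non-constant holomorphic function and receives a non-constant holomorphic map from $\mathbb C$. The last claim follows by uniformization. ∎

For smoothed CDFs on $X=\mathbb C$, the family is separating exactly when $\pi$ is injective. Indeed, any invariance $h$ gives $h(t)\sim t$. Conversely, distinct equivalent points give a non-identity $h=\alpha'\circ\alpha^{-1}$ on a nearby disc.

**Lemma 4.** *Let $\mathcal G$ be a family of smoothed CDFs that is not separating. There is an entire $\psi$, mapping $\mathbb R$ increasingly onto $(0,1)$, such that each member is $G=H_G\circ\psi$ with $H_G$ entire. Moreover:*

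*(a) $\psi(t)\to0$ as $\operatorname{Re}t\to-\infty$, uniformly in horizontal strips;*

*(b) the distributions in $\mathcal G$ form a tight family;*

*(c) there is no $a>0$ for which $\mathcal G$ is closed under $G\mapsto G(\cdot-a)$.*

*Proof.* Lift $\pi$ to a map $\psi$ into the universal cover $\mathbb C$ of $S$. This gives the factorizations. Complex conjugation preserves $\sim$, so it induces an antiholomorphic involution of $S$ fixing $\pi(0)$. The lift that fixes $\psi(0)$ is a reflection in a line, and it sends $\psi(t)$ to $\psi(\bar t)$. After an affine change of coordinate, $\psi$ is therefore real on $\mathbb R$.

If $\psi$ were affine, $\pi$ would be injective or periodic. The first is excluded by hypothesis and the second by Lemma 2(b). So $\psi$ is bounded on $\mathbb R$ by Lemma 2(c). It is strictly monotone, and we normalize it as stated. Then $H_G(0)=0$ and $H_G(1)=1$.

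(a) Fix $G$. For every small $r>0$, the function $H_G$ has no zero on $|w|=r$. Since $G\to0$, we have $|\psi|\ne r$ far to the left in any strip. By connectedness, $|\psi|<r$ there.

For the remaining claims, Picard's theorem gives a circle $|w|=r>1$ in the image of $\psi$. Since $\psi$ is open, this circle lies in $\psi(Y)$ for some compact $Y$.

(b) Equation 4 on $Y$ bounds all the $H_G$ uniformly on the circle. Their derivatives therefore have a common bound $c$ on $[0,1]$. Hence $G\le c\psi$ and $1-G\le c(1-\psi)$ on $\mathbb R$.

(c) Otherwise $t\sim t'$ implies $t-a\sim t'-a$. The shift then descends to $S$ and lifts to an entire $R$ with $R(\psi(t))=\psi(t-a)$. Letting $t\to+\infty$ gives $R(1)=1$. By (a), the iterates $R^k$ tend to 0 uniformly on $\psi(Y)$, and hence on the circle. This contradicts the maximum principle. ∎

### A.3 Translates

**Lemma 5.** *For a smoothed CDF $G$ and $a>0$, the pair $\{G,\,G(\cdot-a)\}$ is separating.*

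We use two classical facts about a holomorphic germ $R$ fixing 0 [Milnor, 2006, §8 and §10].

- If $\lambda=R'(0)\in(0,1)$, a small forward-invariant disc $\Omega$ about 0 carries an injective holomorphic $\kappa$ with $\kappa\circ R=\lambda\kappa$ (Koenigs).
- If $R'(0)=1$ and $R\ne\mathrm{id}$, there are finitely many disjoint, bounded, open, forward-invariant petals. Every orbit that tends to 0 without hitting 0 enters one of them. They can be chosen so that each petal $\Omega$ carries an injective holomorphic $\kappa$ with $\kappa\circ R=\kappa+1$, whose image contains a right half-plane (Leau–Fatou).

*Proof.* Suppose the pair is not separating. Lemma 4 gives $G=H_0\circ\psi$ and $G(\cdot-a)=H_1\circ\psi$. Let $d_0,d_1$ be the orders of vanishing of $H_0,H_1$ at 0. Since $0<H_1<H_0$ on $(0,1)$, we have $d_1\ge d_0$.

If $d_1>d_0$, then $G(t-a)\le G(t)^\gamma$ for some $\gamma>1$ and all sufficiently negative $t$. Iterating gives doubly exponential decay, contrary to $G(x)\ge ce^{-x^2}$.

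So $d_0=d_1=d$. Near 0, write $H_j=V_j^d$, where $V_j$ is conformal and positive on the positive axis. The germ $R=V_0^{-1}\circ V_1$ satisfies
$$
\psi(t-a)=R(\psi(t))
$$
for sufficiently negative real $t$. By Lemma 4(a) and the identity theorem, this also holds far to the left in each strip. Since $0<R(w)<w$ for small $w>0$, we have $R\ne\mathrm{id}$ and $\lambda=R'(0)\in(0,1]$.

Let $D$ be any open disc about 0. For large $k$, the iterates of $R$ tend to 0 uniformly on the open set $\psi(D-ka)$. If $\lambda=1$, this set omits 0, because all iterates have derivative 1 there. Each of these orbits then enters a petal, and by connectedness it is the same petal for all points of all such discs.

In both cases, there is thus one $\Omega$ as above such that $\psi(Y-ka)\subset\Omega$ for every compact $Y$ and all large $k$. Let $L(\zeta)=\lambda\zeta$ if $\lambda<1$, and $L(\zeta)=\zeta+1$ if $\lambda=1$. Then
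$$
\Lambda(t)=L^{-k}\big(\kappa(\psi(t-ka))\big)
$$
is independent of $k$ for large $k$. It defines a non-constant entire function with $\Lambda(t-a)=L(\Lambda(t))$.

If $\Lambda$ is injective, it is affine. This forces $\lambda=1$ and $\Lambda(t)=c-t/a$. By the identity theorem, $\psi=\kappa^{-1}\circ\Lambda$ on a left half-plane. Then $\psi$, and hence $G$, is bounded there, contradicting Lemma 2(a).

If $\Lambda$ is not injective, there is a bounded holomorphic $h\ne\mathrm{id}$ on a disc with $\Lambda\circ h=\Lambda$. Hence $\psi(h(t)-ka)=\psi(t-ka)$ for all $k\ge k_0$, for some $k_0$. The family $\{G(\cdot-ka):k\ge k_0\}$ is then not separating, contradicting Lemma 4(c). ∎

### A.4 Independent sources

Replacing $s$ by $-s$, write $q=\epsilon+v$ with $v=As$. Take $i=1$, and let $v_{-1}$ denote the other coordinates.

**Lemma 6.** *Suppose $v_1$ is not independent of $v_{-1}$. Let $h$ be holomorphic on a disc $U$, and put $k_t(y)=\Phi(t-y)-\Phi(h(t)-y)$. If*
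$$
E[k_t(v_1)\mid v_{-1}]=0\quad\text{almost surely, for every }t\in U, \tag{5}
$$
*then $h=\mathrm{id}$.*

*Proof.* Suppose $h\ne\mathrm{id}$. By continuity, Equation 5 holds for all $t$ outside a single null set. It also shows that $h$ is non-constant.

Let $a^\top$ be the first row of $A$ and $w$ the first column of $A^{-1}$. Then $v_1=a^\top s$ and $a^\top w=1$. The linear functions of $v_{-1}$ are exactly the variables $\beta^\top s$ with $\beta^\top w=0$.

**Case $a_j\ne0=w_j$ for some $j$.** Here $s_j$ is a function of $v_{-1}$. Let $G$ be the smoothed CDF of $v_1-a_js_j$. Conditioning Equation 5 on $s_j$ shows that $h$ preserves $G(\cdot-a_js_j)$ almost surely. Since $s_j$ is non-constant, this contradicts Lemma 5.

**Case $a_j=0\ne w_j$ for some $j$.** Here $v_1-s_j/w_j$ is a function of $v_{-1}$, and $s_j$ is independent of $v_1$. Therefore
$$
E[k_t(v_1)e^{i\xi v_1}]\;E[e^{-i\xi s_j/w_j}]=0,\qquad\xi\in\mathbb R .
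$$
The second factor is nonzero near 0. The first is entire in $\xi$, because $k_t$ has Gaussian decay, so it vanishes identically. Thus $k_t(v_1)=0$ almost surely. Since $v_1$ is non-constant, $h$ preserves two translates of $\Phi$, again contradicting Lemma 5.

**Case of equal supports.** Let $J$ be the common support of $a$ and $w$. Rescale the sources so that $w_j=1$ on $J$, which gives $\sum_{j\in J}a_j=1$. Knowing $v_{-1}$ is the same as knowing the sources outside $J$ and the differences of those in $J$. Dependence therefore requires $|J|\ge2$.

The conditional smoothed CDFs of $v_1$ given $v_{-1}$ are not separating. By Lemma 4(b), there is $b>0$ with
$$
P(|v_1|\le b\mid v_{-1})\ge\tfrac12\quad\text{almost surely}. \tag{6}
$$

We claim that $s_j$ is bounded whenever $a_j<0$. The variable $\rho=v_1-a_js_j$ is independent of $s_j$, and
$$
r=s_j-v_1=(1+|a_j|)s_j-\rho
$$
is a function of $v_{-1}$. Using Equation 6, for $x>0$ we get
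$$
\begin{aligned}
P(|s_j|>x)\,P(|\rho|\le|a_j|x-b)&\le P(|r|>x+b)\\
&\le2P(|r|>x+b,\ |v_1|\le b)\\
&\le2P(|s_j|>x)\,P(|\rho|>|a_j|x-b).
\end{aligned}
$$
For large $x$ this forces $P(|s_j|>x)=0$, proving the claim.

Consequently, for every $j\in J$,
$$
M_j(\zeta)=E\exp(\zeta s_j-a_js_j^2/2)
$$
is entire of order at most 2, and is positive on $\mathbb R$. Fix nonzero real numbers $\beta_j$, $j\in J$, with sum zero. For $\tau\in\mathbb C$, put
$$
W=\exp\Big(\tau\sum_{j\in J}\beta_js_j+\tfrac12v_1^2-\tfrac12\sum_{j\in J}a_js_j^2\Big).
$$
This is a function of $v_{-1}$, because $\sum_ja_js_j^2-v_1^2=\frac12\sum_{j,l}a_ja_l(s_j-s_l)^2$. It is chosen to make the Gaussian kernel factorize over the sources:
$$
\varphi(t-v_1)\,W=\varphi(t)\prod_{j\in J}\exp\big((a_jt+\beta_j\tau)s_j-a_js_j^2/2\big).
$$
The right side is integrable for all complex $t,\tau$. Differentiate Equation 5 in $t$, multiply by $W$, and take expectations:
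$$
\varphi(t)\prod_{j\in J}M_j(a_jt+\beta_j\tau)=h'(t)\,\varphi(h(t))\prod_{j\in J}M_j(a_jh(t)+\beta_j\tau). \tag{7}
$$

Suppose $M_l(\zeta)=0$ for some $l$ and $\zeta$. Set $\tau=(\zeta-a_lt)/\beta_l$ in Equation 7. Whenever $h'(t)\ne0$, there are an index $j$ and a zero $\zeta'$ of $M_j$ with
$$
a_jh(t)+\beta_j(\zeta-a_lt)/\beta_l=\zeta'.
$$
There are countably many pairs $(j,\zeta')$, so one of these equations holds for uncountably many $t$, and hence identically. Thus $h$ is affine with real slope. Lemma 2(b) gives $h=\mathrm{id}$, a contradiction.

So no $M_j$ has a zero. By Hadamard's theorem, each is the exponential of a polynomial of degree at most 2. The law of $s_j$ reweighted by $e^{-a_js_j^2/2}$ is therefore Gaussian, and so is the law of $s_j$.

Given $v_{-1}$, the variable $v_1$ is then Gaussian with a fixed variance, and its conditional mean is itself a Gaussian variable. Equation 6 makes this mean bounded, hence constant. So $v_1$ is independent of $v_{-1}$, a contradiction. ∎

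### A.5 Completion of the proof

Put $g_k=\hat F_k^{-1}\circ F_k$, an increasing real analytic diffeomorphism of $\mathbb R$. Equal copulas mean that $\hat q$ has the law of $(g_1(q_1),\dots,g_n(q_n))$. For $c=(c_2,\dots,c_n)\in\mathbb R^{n-1}$, define
$$
G_c(t)=P(q_1\le t\mid q_k\le c_k,\ k\ge2),\qquad \hat G_c(t)=P(\hat q_1\le t\mid \hat q_k\le g_k(c_k),\ k\ge2).
$$
These are smoothed CDFs, and $G_c=\hat G_c\circ g_1$ on $\mathbb R$.

The family $\{G_c\}$ is separating. Indeed, if $h$ preserves it, then
$$
E\Big[k_t(v_1)\prod_{l\ge2}\Phi(c_l-v_l)\Big]=0\quad\text{for all }c .
$$
Gaussian convolution is injective on finite complex measures, so Equation 5 follows. Since $q_1$ is not independent of $q_{-1}$, neither is $v_1$ of $v_{-1}$. Lemma 6 gives $h=\mathrm{id}$.

Apply Lemma 3 to two copies of $\mathbb C$, using $G_c$ on the first and $\hat G_c$ on the second. Let $\pi$ and $\hat\pi$ be the two restrictions of the quotient map. Analyticity of $g_1$ gives $\pi(t)=\hat\pi(g_1(t))$ for real $t$. So $S$ is connected, and we may take it to be $\mathbb C$ or $\mathbb C\setminus\{0\}$.

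Now $\pi$ is an injective entire function, so it is affine and $S=\mathbb C$. Thus $\psi=\pi^{-1}\circ\hat\pi$ is an entire extension of $g_1^{-1}$, and $\hat G_c=G_c\circ\psi$. It is unbounded on $\mathbb R$, so it is affine by Lemma 2(c). ∎

## B Proof of the Row Scale Indeterminacy (Theorem 2) and its Corollaries

We use two classical facts [Kagan et al., 1973; see also Forré, 2026].

- Suppose $\sum_lf_l(d_l^\top\xi)$ is a polynomial near $\xi=0$, where the $f_l$ are continuous and the $d_l$ are nonzero and pairwise non-proportional. Then each $f_l$ is a polynomial near 0.
- If the logarithm of a characteristic function is a polynomial near 0, the distribution is Gaussian or degenerate (Marcinkiewicz).

So in an identity of this kind between log-characteristic functions, the direction of a non-Gaussian source cannot occur only once.

*Proof of Theorem 2.* Suppose $q_i$ is independent of the other coordinates. Writing $d_j$ for the columns of $A$, we have near 0
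$$
\sum_j\big[\log\chi_j(d_j^\top\xi)-\log\chi_j(A_{ij}\xi_i)-\log\chi_j(d_j^\top\xi-A_{ij}\xi_i)\big]=0 .
$$
A column that is nonzero in row $i$ and in another row would give a direction occurring only once. Hence $i$ is isolated. Conversely, an isolated variable is clearly independent of the others.

Now suppose the two models imply the same binary distributions. As no variable is isolated, Lemma 1 and Theorem 1 give $\hat q\overset d=Qq+b$ with $Q$ positive diagonal. Equality of the marginal probabilities gives $\hat m^u=Qm^u+b$. Moving a constant between $\hat s$ and the means makes $b=0$. Thus
$$
\hat A\hat s+\hat\epsilon\overset d=QAs+Q\epsilon .
$$
By the two facts, every column of $QA$ is proportional to a column of $\hat A$. After relabeling, $\hat A=QA$, and so $\hat\mu^u=\mu^u$.

Multiply by $(QA)^{-1}$ and take characteristic functions. With $\Delta=A^{-1}(I-Q^{-2})A^{-\top}$,
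$$
\prod_j\hat\chi_j(\tau_j)=e^{-\tau^\top\Delta\tau/2}\prod_j\chi_j(\tau_j).
$$
Restricting to the axes gives the stated formula for $\hat\chi_j$. Substituting it back near $\tau=0$ shows that $\Delta$ is diagonal.

Conversely, the stated relations give $\hat q\overset d=Qq$ and $\hat m^u=Qm^u$, so the binary distributions agree. ∎

*Proof of Corollary 1.* An isolated variable would give $K(A)$ a zero column, so Theorem 2 applies. The off-diagonal part of Equation 2 says that $K(A)$ annihilates the diagonal of $\Delta$. Hence $\Delta=0$ and $Q=I$.

If $n\ge3$, take as columns $e_i+e_k$ for $n$ distinct pairs $\{i,k\}$. This shows that some $n\times n$ minor of $K(A)$ is a nonzero polynomial in $A$. ∎

*Proof of Corollary 2.* The isolated variables are those independent of the rest, so the common copula determines them. Since $A$ and $\hat A$ have unit diagonals, these variables have no edges in either graph. Delete them.

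On the remaining variables, the proof of Theorem 2 gives $I-\hat B=D\Pi(I-B)Q^{-1}$, with $D$ invertible diagonal and $\Pi$ a permutation matrix. In a causal order, $I-B$ is triangular, so the identity is its only row permutation with no zero on the diagonal. Therefore $\Pi=I$, and comparing diagonals gives $D=Q$. ∎

## C Proof of Theorem 3

Let $\Psi(p,\sigma)$ be the probability vector of $x$ when the marginal probabilities are $p$ and the scales are $\sigma\in\mathbb R^n$. Let $\Psi_l$ be its marginal with variable $l$ omitted. This does not depend on $p_l$.

By Equation 4, condition 1 and the implicit function theorem, $\Psi$ is real analytic on $(0,1)^n\times\mathbb R^n$. The competitor's map $\hat\Psi$ is continuously differentiable, because its sources are integrable.

Expanding at $\sigma=0$ gives, for $i\ne k$,
$$
\operatorname{cov}(x_i,x_k)=\varphi(\Phi^{-1}(p_i))\,\varphi(\Phi^{-1}(p_k))\sum_jA_{ij}A_{kj}\operatorname{var}(s_j)\,\sigma_j^2+O(\|\sigma\|^3).
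$$
By condition 2, each $\partial_\sigma\Psi_l$ has rank $n$ at small nonzero multiples of $\sigma=\mathbf 1$. By analyticity, this holds on a dense open set.

The change of variables $(\mu,\sigma)\mapsto(p,\sigma)$ is a homeomorphism. By condition 3, the closure of $\{(p^u,\sigma^u)\}_u$ therefore contains a product $I_p\times I_\sigma$ of small closed cubes, with $I_\sigma\subset(0,\infty)^n$, on which
$$
\|\Psi_l(p,\sigma)-\Psi_l(p,\sigma')\|\ge c\,\|\sigma-\sigma'\|\quad\text{for all }l \tag{8}
$$
with some $c>0$.

Let $[0,b]^n$ contain all the $\hat\sigma^u$. Let $Z$ be the compact set of $(p,\hat\sigma)\in I_p\times[0,b]^n$ for which $\hat\Psi(p,\hat\sigma)=\Psi(p,\sigma)$ for some $\sigma\in I_\sigma$. By Equation 8, this $\sigma=T(p,\hat\sigma)$ is unique, and $T$ is Lipschitz.

Taking limits along the segments shows that $T(p,\cdot)$ maps onto $I_\sigma$ for each $p\in I_p$. Its domain thus has positive measure. By Fubini's theorem, there is $\hat\sigma$ with positive entries such that $Z'=\{p:(p,\hat\sigma)\in Z\}$ has positive measure.

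If two points of $Z'$ differ only in coordinate $l$, then $T(\cdot,\hat\sigma)$ agrees at them. This follows from Equation 8, since neither $\Psi_l$ nor $\hat\Psi_l$ depends on $p_l$.

By the Lebesgue density theorem, there is a cube in which $Z'$ has relative measure above $n/(n+1)$. Draw two independent uniform points in it, and pass from one to the other by replacing one coordinate at a time. Each of the $n+1$ points visited is uniform, so with positive probability all lie in $Z'$. The two endpoints then have the same value of $T$.

Hence $T(\cdot,\hat\sigma)$ equals a constant $\sigma$ on a set of positive measure. By analyticity in $p$, the vectors $\epsilon-A\operatorname{diag}(\sigma)s$ and $\epsilon-\hat A\operatorname{diag}(\hat\sigma)\hat s$ have the same copula. Since $K(A)$ has rank $n$, Appendix B gives the conclusion.

Genericity of condition 2 follows as in Corollary 1, since $\binom{n-1}2\ge n$ for $n\ge5$. ∎

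## D Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Put $D(\theta,p)=C_\theta(p)-C_{\theta_0}(p)$. Consider the tuples $(\theta,p^1,\dots,p^{d+1})$ for which $D(\theta,\cdot)\not\equiv0$ but $D(\theta,p^u)=0$ for every $u$.

At each $p^u$, analyticity gives a multi-index $\alpha_u$ with $\partial_p^{\alpha_u}D=0$ and $\nabla_p\partial_p^{\alpha_u}D\ne0$. These $d+1$ equations have independent gradients, because they involve different blocks $p^u$.

The tuples therefore lie in countably many manifolds of dimension $n(d+1)-1$. Their projection to $(p^1,\dots,p^{d+1})$ has measure zero. Since $\mu^u\mapsto p^u$ is a diffeomorphism, so has the exceptional set of means. ∎

*Proof of Theorem 5.* Every copula is 1-Lipschitz in the $\ell^1$ norm. Replacing the frequencies by their probabilities therefore changes $\ell$, uniformly in $\theta$, by an amount with expectation at most $(n+1)/(2\sqrt N)$.

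The uniform law of large numbers for uniformly bounded, uniformly Lipschitz functions on the cube then shows that $\ell$ converges uniformly in probability to
$$
\ell_\infty(\theta)=E\,|C_{\theta_0}(p^1)-C_\theta(p^1)| .
$$
This limit is continuous in $\theta$, because weak convergence gives uniform convergence of the CDFs of $q$, and hence of the copulas. Since $p^1$ has a density and the copulas are analytic, $\ell_\infty$ vanishes exactly when $C_\theta=C_{\theta_0}$. By compactness, it is bounded away from zero outside any neighbourhood of that set, which proves the claim. ∎
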